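# ON THE SECOND-ORDER MINIMAX ERROR IN ESTIMATING RATIOS OF NORMALIZING CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Shao showed that optimal ratio importance sampling estimates a ratio $r$ of normalizing constants with asymptotic relative mean-square error $L^2/n$, where $L$ is the $L_1$-distance between the two densities. The optimal sampling density depends on $r$. We determine the cost of not knowing it, for schemes that make $n$ exact draws from adaptively chosen unnormalized densities and learn about the base measure only through these draws. We construct a scheme with relative mean-square error at most $L^2/\{n-(1+o(1))\log n\}$. The bound holds uniformly when $r$ is bounded away from $0$ and $\infty$ and $L$ is bounded away from $0$, and it needs no smoothness, moment or overlap condition. It is also locally minimax, including the coefficient of $\log n$, around every pair of distinct densities. In the same minimax sense, two-stage schemes with fixed stage sizes lose at least order $\sqrt n$ draws.

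*Key words and phrases.* Adaptive design, deficiency, normalizing constant, ratio importance sampling, second-order minimaxity.

## 1. Introduction

Let $p_1$ and $p_2$ be nonnegative functions on a measure space $(\Omega,\mu)$, with $p_1+p_2>0$, and put

$$c_i=\int p_i\,d\mu\in(0,\infty),\qquad \pi_i=\frac{p_i}{c_i},\qquad r=\frac{c_1}{c_2}. \tag{1.1}$$

Bayes factors, likelihood ratios with missing data and free energy differences all require such a ratio. For an estimator $\hat r$, write

$$RE^2(\hat r)=E(\hat r/r-1)^2,\qquad L=\int|\pi_1-\pi_2|\,d\mu. \tag{1.2}$$

We assume $L>0$ throughout.

Chen and Shao (1997, Theorem 3.2) proved that the best asymptotic value of $RE^2$ for ratio importance sampling with $n$ draws is $L^2/n$. It is attained by sampling in proportion to $|p_1-rp_2|$, which cannot be done without knowing $r$. Their two-stage scheme and the later stochastic approximation scheme of Guédon, Baey and Kuhn (2024) recover the constant $L^2$ in the limit. Both results need regularity conditions, and neither gives a rate.

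In this article we find the next term. For the adaptive schemes defined in Section 2.3, the minimax value of $n\,RE^2/L^2$ over any sufficiently small fixed neighborhood of a given problem is

$$1+(1+o(1))\frac{\log n}{n}. \tag{1.3}$$

In the language of Hodges and Lehmann (1970), the deficiency relative to the benchmark $L^2/n$ is $\log n$ draws, and its coefficient does not depend on the densities. A single scheme attains (1.3) around every problem.

Section 2 reviews earlier work. Section 3 gives a variance identity and the main theorems, and Section 4 illustrates them. The scheme is specified in Section 5, and Section 6 discusses limitations. The upper bound is proved in Appendix A.

## 2. Earlier Monte Carlo methods

**2.1. Ratio importance sampling.** Given draws $\theta_1,\dots,\theta_n$ from a density proportional to $h$, this method estimates $r$ by

$$\frac{\sum_i p_1(\theta_i)/h(\theta_i)}{\sum_i p_2(\theta_i)/h(\theta_i)}.$$

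It is the umbrella sampling of Torrie and Valleau (1977). Chen and Shao showed that its optimal constant $L^2$ is no larger than those of bridge sampling [Meng and Wong (1996)] and path sampling [Gelman and Meng (1998)].

Their Theorem 5.1 substitutes a pilot estimate for $r$ and obtains the limit $L^2$ conditionally on the pilot. One of its assumptions is that

$$\sup_{a\in U}\frac{p_1^2+p_2^2}{|p_1-ap_2|} \tag{2.1}$$

is integrable for some neighborhood $U$ of $r$. The supremum is infinite wherever $p_1/p_2\in U$. The assumption therefore fails whenever $\pi_1/\pi_2$ takes values arbitrarily near 1 with positive probability.

**2.2. Adaptive versions.** Guédon, Baey and Kuhn (2024) update $r$ by a Robbins–Monro recursion, which for the optimal proposal uses only the sign of $p_1-ap_2$ at each draw. They prove asymptotic normality of the averaged iterate with variance $r^2L^2$, under integrability conditions and the absence of atoms of $p_1/p_2$. This is the closest earlier work, and we also use signs and stochastic approximation.

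Branchini and Elvira (2025) study an iterated version numerically, and Delyon and Portier (2018) prove first-order oracle properties of adaptive importance sampling. We know of no earlier second-order result for the present problem.

**2.3. Sampling schemes and lower bounds.** If $p_1$, $p_2$ and $\mu$ are all known, then $r$ is a known number. We therefore follow Kong, McCullagh, Meng, Nicolae and Tan (2003) and regard $\mu$ as the unknown.

A *scheme with $n$ draws* chooses at each step $t$ a function $h_t\ge0$ and receives a draw from $h_t\,d\mu/\int h_t\,d\mu$. After $n$ steps it reports $\hat r$. Its choices may depend measurably on $p_1$, $p_2$, earlier draws and independent randomization, but not otherwise on $\mu$. We require $0<\int h_t\,d\mu<\infty$ for every $\mu$ under consideration. The scheme has *$K$ batches* if the draws fall into $K$ consecutive groups of nonrandom sizes and each $h_t$ depends only on draws from earlier groups. Every scheme has $n$ batches.

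With exact sampling, this definition covers ratio importance sampling, bridge sampling, path sampling and the adaptive versions with unnormalized proposals. It excludes methods that use proposals with known normalizing constants. Such methods can go below $L^2/n$ [Rainforth, Goliński, Wood and Zaidi (2020); Owen (2025)].

In the same model, Micaletto (2026) proves finite-sample upper and lower bounds, matching up to constants, for draws from prescribed distributions. His lower bound tilts the base measure, as ours does. A design cost of order $\log n$ is familiar from adaptive regression [Lai and Robbins (1979)].

## 3. A residual sampling identity and theory

Put

$$f=\frac{p_1}{p_1+p_2},\qquad d\nu=\frac{(p_1+p_2)\,d\mu}{c_1+c_2},$$

and write $\nu(g)=\int g\,d\nu$. Then $0\le f\le1$, $\nu$ is a probability measure, and

$$m:=\nu(f)=\frac r{1+r},\qquad d:=\nu|f-m|=m(1-m)L\le\frac12. \tag{3.1}$$

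A draw from $\varphi\nu$ means a draw with $h=(p_1+p_2)\varphi$. We set $\operatorname{sgn}0=1$.

Consider batches $j=0,\dots,J$ of fixed sizes $n_j$ with sum $N$. Batch $j$ is drawn from $|\phi_j|\nu$, where $\phi_j$ is a function chosen from the earlier batches. Assume that the $\phi_j$ are uniformly bounded and $\nu|\phi_j|>0$. Let $S_j$ be the batch average of $\operatorname{sgn}\phi_j$, and define

$$I_j=\frac{n_j}{N}(\phi_j-S_j|\phi_j|),\qquad D_j=\nu|\phi_j|,\qquad b_j=\frac{\nu(\phi_j)}{D_j}. \tag{3.2}$$

The function $I_j$ is observable, while $D_j$ and $b_j$ are not.

**Lemma 3.1.** *The variables $\nu(I_j)$ are martingale differences, and for every constant $D$,*

$$N^2E\Big\{\sum_j\nu(I_j)\Big\}^2=2DN\sum_jE\,\nu|I_j|-ND^2+\sum_jn_jE\big\{D^2b_j^2+(D_j-D)^2(1-b_j^2)\big\}. \tag{3.3}$$

**Proof.** Given the past, $S_j$ has mean $b_j$ and variance $(1-b_j^2)/n_j$. Since $\nu(I_j)=-n_jD_j(S_j-b_j)/N$, the left side equals $\sum_j n_jE\{D_j^2(1-b_j^2)\}$. Also $\nu|I_j|=n_jD_j(1-S_jb_j)/N$, which has conditional mean $n_jD_j(1-b_j^2)/N$. Substitute $D_j^2=2DD_j-D^2+(D_j-D)^2$. □

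The lemma suggests a method. If the $I_j$ add up to $f-\hat m$ for a number $\hat m$, then $\hat m$ is unbiased for $m$. If they do so without cancellation, then $\sum_j\nu|I_j|$ is close to $d$, and (3.3) with $D=d$ gives a variance close to $d^2/N$. We therefore sample from the part of $f-\hat m$ not yet accounted for, which we call the residual. Sampling of residuals goes back to Halton (1962). Section 5 turns this idea into an estimator $\hat r_n$.

**Theorem 3.1.** *The estimator $\hat r_n$ of Section 5 uses $n$ draws in $O(\log n\log\log n)$ batches. For every $d_0>0$,*

$$RE^2(\hat r_n)\le\frac{L^2}{n}\Big\{1+(1+o(1))\frac{\log n}{n}\Big\}\qquad\text{as }n\to\infty, \tag{3.4}$$

*uniformly over all $(\Omega,\mu,p_1,p_2)$ with $rL/(1+r)^2\ge d_0$. The scheme does not depend on $d_0$.*

The proof is given in Appendix A. In particular, (3.4) holds for every fixed pair with $L>0$, and the expectation is unconditional.

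For the lower bound, fix $p_1$, $p_2$ and a measure $\mu_0$ with $L>0$. With $\pi_1,\pi_2$ computed under $\mu_0$, let

$$\mathcal U_\delta=\Big\{w\mu_0:\ 0\le w\le2,\ \int|w-1|(\pi_1+\pi_2)\,d\mu_0\le\delta\Big\}.$$

We take $\delta>0$ small enough that $d$ is bounded away from zero on $\mathcal U_\delta$.

**Theorem 3.2.** *There is a constant $C\ge 1$, depending only on $p_1,p_2,\mu_0$ and $\delta$, such that every scheme with $n$ draws in $K$ batches satisfies*

$$\sup_{\mu\in\mathcal U_\delta}\frac{RE^2(\hat r)}{L^2}\ge\frac1{n+C-B},\qquad B=K\Big\{\Big(1+\frac nC\Big)^{1/K}-1\Big\}\ge\log\Big(1+\frac nC\Big). \tag{3.5}$$

*Here $r$ and $L$ are computed under $\mu$.*

The proof uses the integration by parts behind the van Trees inequality [Gill and Levit (1995)], once for each draw and once for the estimator. For related uses in adaptive experiments, see Goldenshluger and Zeevi (2009) and Kipnis and Duchi (2017).

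**Proof.** Let $\nu,m,d$ refer to $\mu_0$. Choose $m'$ near $m$ with $\nu(f=m')=0$, and then choose a small $\zeta>0$. Put $\Omega_+=\{f>m'+\zeta\}$, $\Omega_-=\{f<m'-\zeta\}$ and

$$d\mu_\vartheta=(e^{\vartheta}1_{\Omega_+}+e^{-\vartheta}1_{\Omega_-})\,d\mu_0.$$

Both integrals $\int_{\Omega_\pm}|f-m'|\,d\nu$ are close to $d/2$. Hence $r/(1+r)=m'$ at some $\vartheta$ close to zero. On a small compact interval $T$ around this value, $\mu_\vartheta\in\mathcal U_\delta$ and $|r/(1+r)-m'|<\zeta$.

Let $s=\pm1$ on $\Omega_\pm$. For $\vartheta\in T$ we have $s=\operatorname{sgn}(\pi_1-\pi_2)$ almost everywhere under $\mu_\vartheta$. Differentiating in $\vartheta$ therefore gives

$$r'=r\int s(\pi_1-\pi_2)\,d\mu_\vartheta=rL.$$

Given the past, $s(\theta_i)$ has mean $\bar s_i=\tanh(\vartheta-x_i)$, where $x_i\in[-\infty,\infty]$ is determined by $h_i$. The score of the first $t$ draws is the martingale $\Lambda_t=\sum_{i\le t}\{s(\theta_i)-\bar s_i\}$. Its variance is $\sum_{i\le t}E(1-\bar s_i^2)\le t$.

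Give $\vartheta$ a squared-cosine density $\varpi$ on $T$ that vanishes at the endpoints, and let $\bar E$ denote joint expectation. If $\chi$ is smooth in $\vartheta$ and depends on the first $t$ draws, integration by parts gives

$$\bar E(\partial_\vartheta\chi)=-\bar E\{\chi(\Lambda_t+\varpi'/\varpi)\}. \tag{3.6}$$

For fixed $n$ the likelihood ratios and scores are bounded on $T$. This justifies both applications below whenever the risk is finite. Choose $C\ge2$ so that $C-2$ bounds both $\bar E(\varpi'/\varpi)^2$ and $\bar E(\varpi'/\varpi-r''/r')^2$.

Suppose that the batch containing draw $i$ is preceded by $t$ draws. Take $\chi=\bar s_i$ in (3.6). The Cauchy–Schwarz inequality gives $(1-\bar E\bar s_i^2)^2\le(t+C-2)\bar E\bar s_i^2$, so that

$$\bar E\bar s_i^2\ge\frac1{t+C}.$$

Let the batch boundaries be $0=t_0<\dots<t_K=n$. By the arithmetic–geometric mean inequality,

$$\sum_i\bar E\bar s_i^2\ge\sum_{j<K}\Big(\frac{t_{j+1}+C}{t_j+C}-1\Big)\ge B.$$

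Finally take $\chi=(r-\hat r)/r'$. Then (3.6) reads $1=-\bar E\{\chi(\Lambda_n+\varpi'/\varpi-r''/r')\}$. Hence $1\le(n-B+C)\bar E\chi^2$. Since $\bar E\chi^2$ is an average of $RE^2/L^2$, this proves (3.5). □

Combining the two theorems gives (1.3).

**Corollary 3.1.** *For $\mu_0$ and $\delta$ as above,*

$$\inf_{\text{schemes}}\ \sup_{\mu\in\mathcal U_\delta}\frac{n\,RE^2(\hat r)}{L^2}=1+(1+o(1))\frac{\log n}{n}.$$

**Remark 3.1.** For $K=2$, the quantity $B$ is of order $\sqrt n$. Thus no choice of fixed stage sizes makes a two-stage scheme second-order minimax. More generally, $B\ge x+x^2/(2K)$ with $x=\log(1+n/C)$, so attaining (1.3) requires $K/\log n\to\infty$. The number of batches in Theorem 3.1 is therefore optimal up to a factor $\log\log n$.

## 4. A simple example

**Case 1** (normal densities). Take $p_1(\theta)=e^{-\theta^2/2}$ and $p_2(\theta)=e^{-(\theta-z)^2/2}$ with $z>0$ and Lebesgue measure, as in Section 4 of Chen and Shao. Then $r=1$ and $L=4\Phi(z/2)-2$. The ratio $p_1/p_2$ takes every positive value, so (2.1) is not integrable and their two-stage theorem does not apply. Theorem 3.1 gives

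$$RE^2(\hat r_n)\le\frac{\{4\Phi(z/2)-2\}^2}{n-(1+o(1))\log n},$$

uniformly in $z\ge z_0$ for every $z_0>0$.

**Case 2** (disjoint supports). Here $L=2$, and bridge sampling is unavailable. The local minimax value of $RE^2$ is $4/\{n-(1+o(1))\log n\}$. This case shows where the logarithm comes from. A draw is fully informative only if it is equally likely to fall in either support. After $t$ draws the two probabilities can be balanced only to order $t^{-1/2}$, so the next draw loses a fraction $1/t$ of its information.

## 5. Implementation

We define the scheme for large $n$. Put

$$\ell=\log n,\qquad\varepsilon=1/\log\ell,\qquad n_*=\lceil\ell^{0.8}\rceil,\qquad t_0=\lceil\ell^{1.2}\rceil.$$

**Step 1** (pilot). Make $n_*$ draws from $\nu$, with empirical measure $\hat\nu$. Let $\bar f=\hat\nu(f)$ and $\hat d=\max\{\varepsilon,\hat\nu|f-\bar f|\}$. Next make $t_0$ draws from $|f-\bar f|\nu$, let $S_*$ be their average of $\operatorname{sgn}(f-\bar f)$, and put

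$$m_0=\bar f+\hat dS_*.$$

If $|S_*|\le\ell^{-0.05}$, set $a=m_0$. Otherwise let $a$ be the average of $f$ over $t_0$ further draws from $\nu$. Define

$$\kappa=\hat\nu\{\operatorname{sgn}(f-a)\}/\hat d,\qquad u=1-\kappa(f-a).$$

**Step 2** (residual sampling). Reserve $n_*+1$ draws for Steps 3 and 4, and let $N$ be the number remaining. Starting from $k_0=N$, define

$$\lambda_j=\min(t_j,k_j),\qquad t_{j+1}=t_j+n_j,\qquad k_{j+1}=k_j-n_j.$$

Here $n_j=\lceil\varepsilon\lambda_j\rceil$ as long as $k_j>t_0$. At the first index $J$ with $k_J\le t_0$, take $n_J=k_J$. For $j<J$ put $\rho_j=n_j/k_{j+1}$ and $\gamma_j=n_j/t_{j+1}$.

Start with $\psi_0=f-a$ and $A_0=0$. At stage $j=0,\dots,J$, let

$$g_j=\frac N{k_j}\psi_j,\qquad \eta_j=\ell^{0.01}\lambda_j^{-1/2},\qquad \phi_j=\begin{cases}g_j,&|g_j|>\eta_j,\\ \lambda_j^{-0.55},&|g_j|\le\eta_j.\end{cases}$$

We call $\{|g_j|\le\eta_j\}$ the *window*. Make $n_j$ draws from $|\phi_j|\nu$, form $I_j$ by (3.2), and let $Y_j$ be the batch average of $g_j/|\phi_j|$. Update

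$$A_{j+1}=A_j+\frac{k_{j+1}}N\Delta_j,\qquad\psi_{j+1}=\psi_j-I_j-(A_{j+1}-A_j)u. \tag{5.1}$$

Here $\Delta_J=0$, and for $j<J$,

$$\Delta_j=(\rho_j+\gamma_j)\Gamma_jY_j,\qquad \Gamma_j=\begin{cases}\hat d,&|Y_j|\le\eta_j,\\1,&|Y_j|>\eta_j.\end{cases}$$

**Step 3** (solving for $m$). Write $A=A_{J+1}$, and let $\bar\psi$ be the average of $\psi_{J+1}$ over $n_*$ draws from $\nu$. Put

$$m_1=a+\frac{A+\bar\psi}{1+\kappa A},$$

truncated to $[0,1]$, with $m_1=0$ if the denominator vanishes. With $\alpha=t_0/n$, let $\tilde m=\alpha m_0+(1-\alpha)m_1$.

**Step 4** (shrinkage). Define

$$v(x)=y^{-0.9}+n^{-1/2}y^{-2}+\ell^{-1}y^{-1},\qquad\text{where } y=|x|+n^{-1/2},$$

and $V(x)=\int_0^xv$. Make one last draw $\theta$ from $\nu$, and put

$$\hat m=\tilde m-\ell^{0.49}n^{-1}V\{\tilde m-f(\theta)\}. \tag{5.2}$$

Truncate $\hat m$ to $[1/n,1-1/n]$ and report $\hat r_n=\hat m/(1-\hat m)$.

**Remark 5.1.** The window limits cancellation among the $I_j$. Centering along $u$ rather than along a constant keeps $D_j$ nearly constant, so that only the terms $b_j^2$ in (3.3) contribute at order $\log n$. Step 4 removes the extra risk that arises when $f$ has much mass near $m$. Shifts of this kind are classical in second-order minimax theory [Levit (1980)]. Here the shift is directed by a fresh draw, so no density has to be estimated.

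**Remark 5.2.** The number $N$ takes one of two values, and $J=O(\ell/\varepsilon)$. The common refinement of the two possible schedules gives $O(\log n\log\log n)$ batches of nonrandom sizes.

## 6. Concluding remarks

The constant of Chen and Shao is attainable for every pair of distinct densities. Within the model of Section 2.3, the local minimax cost of attaining it is $(1+o(1))\log n$ draws.

The result is asymptotic. The exponents in Section 5 were chosen to keep the proof short, the $o(1)$ term decreases slowly, and we claim no advantage at practical sample sizes. Each draw is exact and has unit cost, so Markov chain error is not covered. The uniformity in Theorem 3.1 does not extend to sequences of problems with $L\to0$ or $|\log r|\to\infty$.

## APPENDIX A

**Proof of Theorem 3.1.** Throughout, $d\ge d_0$ and $n$ is large. Constants, $o(1)$ terms and thresholds for $n$ depend only on $d_0$ and, where present, on an order $q$.

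We write $x\lesssim x'$, or $x=\tilde O(x')$, if $|x|\le C\varepsilon^{-C}x'$. The hidden factor is smaller than every positive power of $\ell$. The norm $\|\cdot\|$ is the supremum norm on $\Omega$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Note that $|\kappa|,\|u\|\lesssim1$. Put

$$s=\operatorname{sgn}(f-m),\qquad F(x)=\nu(|f-m|\le x),\qquad\bar v=\nu\{v(f-m)\}\ge\tfrac12.$$

The schedule satisfies $\lambda_j\ge t_0/2$ and $\varepsilon\lambda_j\le n_j\le\lambda_j$, and $\rho_j,\gamma_j\le2\varepsilon$ for $j<J$. Apart from the turning point, $\lambda_j$ first increases and then decreases by a factor of at least $1+\varepsilon$ per step. Summing geometric series in the two phases gives $J\lesssim\ell$, $\sum_j\lambda_j^{1/2}\lesssim n^{1/2}$ and

$$\sum_{i<j}\frac{\rho_i}{\sqrt{\lambda_i}}\lesssim\frac1{\sqrt{k_j}},\qquad\sum_{i<j}\frac{t_{i+1}}{\sqrt{\lambda_i}}\lesssim\frac{t_j}{\sqrt{\lambda_j}},\qquad\sum_{i\ge j}\frac{k_i}{\sqrt{\lambda_i}}\lesssim\frac{k_j}{\sqrt{\lambda_j}}. \tag{A.1}$$

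If $|f-m|\le x$ and $x\ge n^{-1/2}$, then $|f-m|+n^{-1/2}\le2x$. Write $F_j=F(\ell^{0.02}\lambda_j^{-1/2})$. Summing geometric series pointwise and then integrating, we obtain

$$\sum_j\lambda_j^{0.45}F_j\lesssim\ell^{0.02}\bar v,\qquad\sum_j\lambda_j^{1/2}F(\ell\lambda_j^{-1/2})\lesssim\ell^2\bar v. \tag{A.2}$$

The same observation gives

$$F(x)\le4\bar v\min(x^{0.9},n^{1/2}x^2)\qquad\text{for }x\ge n^{-1/2}. \tag{A.3}$$

### A.1. The pilot

**Lemma A.1.** *There are events $\mathcal G_0\subset\mathcal E_0$, determined by Step 1, with $P(\mathcal E_0^c)=O(n^{-q})$ and $P(\mathcal G_0^c)=O(\ell^{-q})$ for every $q$. On $\mathcal E_0$, $|a-m|\le3\ell^{-0.05}$. On $\mathcal G_0$, the further $t_0$ draws are not made, and*

$$|a-m|\lesssim\ell^{-0.6},\qquad|\hat d-d|\lesssim\ell^{-0.4},\qquad\nu(su)^2\lesssim\ell^{-0.54}\bar v.$$

*Moreover,*

$$|Em_0-m|=O(\ell^{-0.8}),\quad\|m_0-m\|_q=O(\ell^{-0.6}),\quad t_0^2E(m_0-m)^2\le t_0d^2+O(\ell^{0.8}). \tag{A.4}$$

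**Proof.** Let $d_*=\nu|f-\bar f|$, which lies in $[d/2,1]$. Given $\hat\nu$, the mean of $S_*$ is $b_*=(m-\bar f)/d_*$, and

$$m_0-m=\hat d(S_*-b_*)+(\hat d/d_*-1)(m-\bar f).$$

The first term is conditionally centered, with variance at most $\hat d^2/t_0$. The errors $\bar f-m$, $\hat d-d$ and $d_*-d$ are $O(\ell^{-0.4})$ in every $L^q$. This proves (A.4).

By Hoeffding's inequality, outside probability $4\exp(-\ell^{1.1}/2)$ we have $|S_*-b_*|\le\ell^{-0.05}$, and the further average, if used, is within $\ell^{-0.05}$ of $m$. Call this event $\mathcal E_0$. Either definition of $a$ then gives $|a-m|\le3\ell^{-0.05}$.

For $\mathcal G_0$, require in addition that $|S_*-b_*|\le\varepsilon^{-1}t_0^{-1/2}$ and that the empirical distribution function of $f$ under $\hat\nu$ have uniform error at most $\varepsilon^{-1}n_*^{-1/2}$. The Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities give the stated probability. On $\mathcal G_0$ we have $|S_*|\lesssim\ell^{-0.4}$, so $a=m_0$, and the bounds on $a$ and $\hat d$ follow. Finally,

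$$\nu(su)=\nu(s)-\kappa\{d+(m-a)\nu(s)\}=\tilde O\{\ell^{-0.4}+F(|a-m|)\},$$

and (A.3) applies. □

### A.2. Stability of the residual

On $\mathcal E_0$ define

$$\beta=\nu(u)=1+o(1),\qquad\tau=\frac{m-a}\beta,\qquad g^*=f-a-\tau u=\frac{f-m}\beta,\qquad D=\frac d\beta.$$

Also let

$$e_j=\nu(g_j),\qquad\xi_j=S_j-b_j,\qquad\xi_j'=Y_j-e_j/D_j,\qquad R_j=\sum_{i<j}\rho_i(g_i-\phi_i+S_i|\phi_i|).$$

By (5.1), $g_{j+1}=g_j+R_{j+1}-R_j-\Delta_ju$ for $j<J$. Consequently,

$$e_{j+1}=(1+\rho_j)e_j+\rho_jD_j\xi_j-\beta\Delta_j, \tag{A.5}$$

$$g_j-g^*=R_j+\beta^{-1}\{e_j-\nu(R_j)\}u. \tag{A.6}$$

**Lemma A.2.** *Let $Z$ be $\ell^{0.01}$ or $4\ell^{0.55}$, and let $j\le J$. Suppose that $|a-m|\le Zt_0^{-1/2}$ and $|\xi_i|,|\xi'_i|\le Z\lambda_i^{-1/2}$ for all $i<j$. Then*

$$|e_j|,\ \|R_j\|,\ \|g_j-g^*\|,\ \|\phi_j-g^*\|,\ |D_j-D|,\ |b_j|\ \lesssim\ Z\lambda_j^{-1/2}. \tag{A.7}$$

**Proof.** We use induction, with the hypothesis that $|D_i-d|\le d/2$ and $\|\phi_i\|\le2$ for $i<j$. In both cases of its definition, $\Gamma_iY_i$ is within $\eta_i$ of $Y_i$. So (A.5) becomes

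$$e_{i+1}=\{1+\rho_i-(\rho_i+\gamma_i)\beta/D_i\}e_i+O(Z\lambda_i^{-1/2}).$$

Since $d\le1/2$, we have $1\le\beta/D_i\le C$. The factor in braces thus lies between $0$ and $1-\gamma_i=t_i/t_{i+1}$. Multiplying by $t_{i+1}$ and summing with (A.1) gives $|e_i|\lesssim Z\lambda_i^{-1/2}$ for $i\le j$.

Because $\|g_i-\phi_i\|\le2\eta_i$, it follows that $|S_i|\lesssim Z\lambda_i^{-1/2}$ for $i<j$. Now (A.1) bounds $R_j$, and (A.6) gives the rest of (A.7). The constants obtained do not depend on $j$. As $Z\lambda_j^{-1/2}\lesssim\ell^{-0.05}$, the induction hypothesis holds at $j$. □

Define two events, with the inequalities required for all $j\le J$:

$$\mathcal E=\mathcal E_0\cap\{|\xi_j|,|\xi_j'|\le4\ell^{0.55}\lambda_j^{-1/2}\},$$

$$\mathcal G=\mathcal G_0\cap\{|\xi_j|\le\varepsilon^{-2}\lambda_j^{-1/2},\ |\xi_j'-\xi_j|\le\ell^{-0.2}\lambda_j^{-1/2}\}.$$

Then $\mathcal G\subset\mathcal E$. The bounds (A.7) hold on $\mathcal E$ with $Z=4\ell^{0.55}$ and on $\mathcal G$ with $Z=\ell^{0.01}$.

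Up to and including the first stage at which a defining inequality fails, Lemma A.2 gives $D_j\ge d/2$. The difference $\xi'_j-\xi_j$ is the centered batch average of $(g_j-\phi_j)/|\phi_j|$. This function is bounded by $2\ell^{0.01}\lambda_j^{0.05}$, and its second moment is at most $C\ell^{0.02}\lambda_j^{-0.45}$. The Hoeffding and Bernstein inequalities give, conditionally on the past,

$$P(|\xi_j|>z\lambda_j^{-1/2})\le2e^{-\varepsilon z^2/2},\qquad P(|\xi'_j-\xi_j|>z\lambda_j^{-1/2})\le2e^{-c\varepsilon\ell^{0.5}\min(z,z^2)}.$$

A union bound shows that $P(\mathcal E^c)=O(n^{-q})$ and $P(\mathcal G^c)=O(\ell^{-q})$ for every $q$.

Outside the window, $I_j$ equals $\psi_j$ times a factor in $[0,2n_j/k_j]$. Inside it, $|I_j|\le2n_j\lambda_j^{-0.55}/N$. Hence $\|\psi_{j+1}\|\le\|\psi_j\|+\omega_j$, where

$$\omega_j=|A_{j+1}-A_j|\,\|u\|+2n_j\lambda_j^{-0.55}/N.$$

Also $|Y_j|\le n$ always. Thus, on $\mathcal E_0$, all quantities whose moments are taken below are bounded by a fixed power of $n$. The estimators themselves are always so bounded. We may therefore ignore $\mathcal E^c$ in moment bounds.

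Finally, $\psi_{J+1}=(k_J/N)(g_J-\phi_J+S_J|\phi_J|)$ has norm $\tilde O(Zt_0^{1/2}/n)$. Treating $\mathcal G$ and $\mathcal E\setminus\mathcal G$ separately gives

$$\big\|\,\|\psi_{J+1}\|1_{\mathcal E_0}\big\|_q\lesssim\ell^{0.61}/n. \tag{A.8}$$

**Lemma A.3.** *On $\mathcal G$, $|Y_j|\lesssim\lambda_j^{-1/2}$ for all $j$. Moreover,*

$$E\Big(1_{\mathcal G}\sum_jn_je_j^2\Big)\le(1+o(1))d^2\ell.$$

**Proof.** On $\mathcal G$ we have $\beta\hat d/D_i=1+\tilde O(\ell^{-0.4})$. Suppose that $|Y_i|\le\eta_i$, and hence $\Gamma_i=\hat d$, for all $i<j$. Since $D_iY_i=e_i+D_i\xi_i'$, equation (A.5) gives

$$e_{i+1}=(1-\gamma_i)e_i-\gamma_iD_i\xi_i+\tilde O(\ell^{-0.2}\lambda_i^{-1/2}).$$

Multiply by $t_{i+1}$ and sum to get

$$e_j=\frac{t_0e_0}{t_j}-\frac1{t_j}\sum_{i<j}n_iD_i\xi_i+\tilde O(\ell^{-0.2}\lambda_j^{-1/2}). \tag{A.9}$$

Here $|t_0e_0|\lesssim t_0^{1/2}$ and $n_i|\xi_i|\lesssim\lambda_i^{1/2}\le t_{i+1}\lambda_i^{-1/2}$. By (A.1), both $e_j$ and $Y_j$ are $\tilde O(\lambda_j^{-1/2})$. In particular $|Y_j|\le\eta_j$, so (A.9) holds for all $j$ by induction.

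Condition on a pilot outcome in $\mathcal G_0$. Insert in the sum in (A.9) the predictable indicators of $\{D_i\le(1+\varepsilon)d\}$, which equal 1 on $\mathcal G$. The resulting martingale has variance at most $(1+\varepsilon)^2d^2t_j$. By Minkowski's inequality,

$$\Big\{E\Big(1_{\mathcal G}\sum_jn_je_j^2\Big)\Big\}^{1/2}\le(1+\varepsilon)d\Big(\sum_j\frac{n_j}{t_j}\Big)^{1/2}+\tilde O(\ell^{0.3}).$$

Since $n_j/t_j\le2\varepsilon$, we have $\sum_j n_j/t_j\le(1+2\varepsilon)\sum_j\log(t_{j+1}/t_j)\le(1+2\varepsilon)\ell$. □

### A.3. The second-order loss

Let $W=\sum_j(sI_j)_-$, where $x_-=\max(-x,0)$, and put

$$\mathcal L=\sum_jn_j\{D^2b_j^2+(D_j-D)^2\}+4DN\nu(W).$$

We shall use two consequences of (5.1). The first is

$$\sum_jI_j=g^*-(A-\tau)u-\psi_{J+1}. \tag{A.10}$$

Integrating it gives the second:

$$M:=\beta(A-\tau)+\bar\psi=\sum_j\frac{n_j}ND_j\xi_j+\{\bar\psi-\nu(\psi_{J+1})\}. \tag{A.11}$$

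In particular, $|M|\lesssim n^{-1/2}$ and $|A-\tau|\lesssim n^{-1/2}$ on $\mathcal G$, and $|M|\lesssim\ell^{0.55}n^{-1/2}$ on $\mathcal E$.

**Lemma A.4.** $E(1_{\mathcal E_0}\beta^2\mathcal L)\le(1+o(1))d^2\ell+\tilde O(\ell^{0.48}\bar v)$.

**Proof.** On $\mathcal E$, (A.7) gives

$$(s\phi_j)_-\le\ell\lambda_j^{-1/2}\,1\{|f-m|\le\ell\lambda_j^{-1/2}\}.$$

Together with (A.2) and (A.7), this shows that $\mathcal L\lesssim\ell^3\bar v$ there. The contribution of $\mathcal E\setminus\mathcal G$ is therefore $o(\bar v)$.

From now on we work on $\mathcal G$. There $\|g_j-g^*\|\lesssim\eta_j$, so the window and the set $\{sg_j<0\}$ each have $\nu$-measure at most $F_j$.

*The terms in $b_j$.* We have $|D_jb_j-e_j|\le2\eta_jF_j$, and $\sum_j n_j\eta_j^2F_j^2\lesssim\ell^{0.04}\bar v$ by (A.2). Also $\beta D/D_j=1+o(1)$. Use $(x+x')^2\le(1+\varepsilon)x^2+(1+\varepsilon^{-1})x'^2$ and Lemma A.3. These terms contribute at most $(1+o(1))d^2\ell+\tilde O(\ell^{0.04}\bar v)$.

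*The terms in $D_j-D$.* We have $|D_j-\nu(sg_j)|\lesssim\eta_jF_j$. By (A.6),

$$|D_j-D|\lesssim\eta_jF_j+\eta_j|\nu(su)|+|\nu(sR_j)|.$$

The first summand has just been treated. For the second, Lemma A.1 gives

$$\sum_j n_j\eta_j^2\,\nu(su)^2\lesssim\ell^{1.02-0.54}\bar v=\ell^{0.48}\bar v.$$

For the third, note that $\nu(s|g^*|)=\nu(g^*)=0$, so $|\nu(s|\phi_i|)|\lesssim\eta_i$. As $|S_i|\lesssim\eta_i$, it follows that

$$|\nu(sR_j)|\lesssim\sum_{i<j}\rho_i\eta_i(F_i+\eta_i).$$

Apply the Cauchy–Schwarz inequality and the first bound in (A.1). Since $\sum_{j>i}n_jk_j^{-1/2}\le2k_{i+1}^{1/2}$ and $\rho_i\eta_ik_{i+1}^{1/2}\le\ell^{0.01}$, we get

$$\sum_jn_j\nu(sR_j)^2\lesssim\ell^{0.01}\sum_{i<J}\rho_i\eta_i(F_i+\eta_i)^2k_{i+1}^{1/2}\lesssim\ell^{0.02}\sum_i(F_i+\eta_i^2)\lesssim\ell^{0.04}\bar v.$$

*The term in $W$.* The windows contribute at most $2\sum_j\lambda_j^{0.45}F_j\lesssim\ell^{0.02}\bar v$ to $N\nu(W)$. To treat the rest, fix a point of $\Omega$ and put $\sigma_i=k_i\lambda_i^{-1/2}/N$. Lemma A.3 and (A.1) give $\sum_{l\ge i}\omega_l\lesssim\sigma_i$.

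Suppose that the point is outside the window at stage $i<J$, and next at stage $j$. Then $|\psi_i|>\ell^{0.01}\sigma_i$. Subtracting $I_i$ removes at most half of $\psi_i$, and all other changes before stage $j$ total at most $\sum_{l\ge i}\omega_l$. Hence $\psi_j$ has the same sign as $\psi_i$.

Thus all nonzero increments $I_j$ that the point receives outside windows have one common sign. They contribute to $W$ only if this sign is $-s$. In that case (A.10) bounds their total absolute value by

$$-|g^*|+|A-\tau|\,\|u\|+\|\psi_{J+1}\|+\frac2N\sum_j\lambda_j^{0.45}\le\tilde O(n^{-1/2})-|g^*|.$$

Their contribution to $N\nu(W)$ is therefore $\lesssim n^{1/2}F\{\tilde O(n^{-1/2})\}\lesssim\bar v$, by (A.3). □

### A.4. Moments before shrinkage

Let $Q=\beta M$ on $\mathcal E_0$. Off $\mathcal E_0$, set $Q$ and all expressions containing it equal to zero. Write $E_0$ for expectation given Step 1. By (A.11), $E_0Q=0$, and hence $\beta E_0(A-\tau)=-E_0\nu(\psi_{J+1})$.

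Since $|I_j|=sI_j+2(sI_j)_-$, equation (A.10) gives

$$\sum_jE_0\nu|I_j|=D+2E_0\nu(W)+\tilde O(E_0\|\psi_{J+1}\|).$$

The two terms on the right of (A.11) are orthogonal. Lemma 3.1 therefore yields

$$N^2E_0M^2\le ND^2+E_0\mathcal L+\tilde O(NE_0\|\psi_{J+1}\|)+N^2E_0\|\psi_{J+1}\|^2/n_*.$$

We have $N=n-O(\ell^{1.2})$ always, and $E(1/N)=n^{-1}+\{t_0+O(\ell^{0.8})\}n^{-2}$. By (A.8) and Lemma A.4,

$$n^2EQ^2\le(n+t_0)d^2+(1+o(1))d^2\ell+\tilde O(\ell^{0.48}\bar v). \tag{A.12}$$

Now regard $Q$ as a martingale with one increment $X_i$ per draw. On $\mathcal E$, the $N$ increments from Step 2 are $O(1/n)$, and the $n_*$ increments from Step 3 are at most $\ell^2/n$ in absolute value. Burkholder's inequality gives $\|Q\|_q=O(n^{-1/2})$.

By (A.7), the predictable quadratic variation is $\langle Q\rangle=d^2/N+\tilde O(Zn^{-3/2})$, with $Z$ as in Lemma A.2 on $\mathcal G$ and on $\mathcal E$. In particular, $nEQ^2=d^2+o(1)$. The martingale identity

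$$E_0Q^3=3E_0\{Q(\langle Q\rangle-d^2/N)\}+E_0\sum_iX_i^3$$

and the Cauchy–Schwarz inequality then give

$$E|E_0Q^3|\lesssim\ell^{0.01}n^{-2}. \tag{A.13}$$

Since $1+\kappa\tau=1/\beta$, the definition of $m_1$ and (A.11) show that, on $\mathcal E$,

$$m_1-m=\frac{Q}{1+\kappa(M-\bar\psi)}.$$

Truncation is inactive here, because $d_0/2\le m\le1-d_0/2$. Expanding the fraction and using (A.8),

$$m_1-m=Q-\kappa Q^2/\beta+H,\qquad\|H\|_q\lesssim\ell^{0.61}n^{-3/2}.$$

Write $U=\tilde m-m=(1-\alpha)Q+U'$, so that

$$U'=\alpha(m_0-m)+(1-\alpha)(H-\kappa Q^2/\beta).$$

The variable $Q$ is orthogonal to $m_0-m$. Thus (A.4) and (A.13) give

$$|E(QU')|\lesssim\ell^{0.61}n^{-2},\qquad\|U'\|_q\lesssim\ell^{0.6}/n,\qquad n^2EU'^2\le t_0d^2+O(\ell^{0.8}).$$

The factor $(1-\alpha)^2$ subtracts $2t_0d^2+o(1)$ from the leading term of (A.12). This cancels the two terms $t_0d^2$, and we obtain

$$n^2EU^2\le nd^2+(1+o(1))d^2\ell+\tilde O(\ell^{0.48}\bar v). \tag{A.14}$$

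The same bounds give

$$nEU^2=d^2+o(1),\quad\|U\|_q=O(n^{-1/2}),\quad|EU|\lesssim\frac{\ell^{0.4}}n,\quad|EU^3|\lesssim\frac{\ell^{0.6}}{n^2}. \tag{A.15}$$

### A.5. Shrinkage and return to $r$

Let $U_*=\hat m-m$ before truncation, and let $x=m-f(\theta)$. Then $x$ is independent of $U$, and $Ev(x)=\bar v$. On $[-3,3]$, the function $V$ is bounded uniformly in $n$. By (5.2),

$$EU_*^2\le EU^2-2\ell^{0.49}n^{-1}E\{UV(x+U)\}+O(\ell^{0.98}n^{-2}).$$

For $|t|\le n^{-1/2}$ we have $v(x+t)\ge v(x)/4$. Since $V$ is increasing,

$$U\{V(x+U)-V(x)\}\ge\tfrac14v(x)\min(U^2,n^{-1}).$$

By (A.15) and the Paley–Zygmund inequality, $E\min(U^2,n^{-1})\ge4c/n$ for a constant $c>0$. Therefore

$$E\{UV(x+U)\}\ge c\bar v/n-\tilde O(\ell^{0.4}/n).$$

For large $n$, the resulting gain $2c\ell^{0.49}\bar v$ exceeds the term $\tilde O(\ell^{0.48}\bar v)$ in (A.14), whatever the value of $\bar v$. Hence

$$n^2EU_*^2\le nd^2+(1+o(1))d^2\ell. \tag{A.16}$$

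Since $|U_*-U|=O(\ell^{0.49}/n)$, we also have $\|U_*\|_q=O(n^{-1/2})$ and $|EU_*^3|\lesssim\ell^{0.6}n^{-2}$.

The event $|U_*|>d_0/4$ has probability $O(n^{-q})$ for every $q$, and $\hat r_n\le n$ always. Outside this event, truncation is inactive and

$$\Big(\frac{\hat r_n}r-1\Big)^2=\frac{U_*^2}{m^2(1-m-U_*)^2}=\frac{U_*^2+2U_*^3/(1-m)+O(U_*^4)}{m^2(1-m)^2}.$$

Take expectations, and use (A.16) and $d=m(1-m)L$. This proves (3.4). The number of batches was given in Remark 5.2. □
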